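# Limits of Subject Clustering in Nonparametric Bayesian Biclustering of Mixed Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation**: *Gen-VariScan* (Jha, 2018) groups $p$ covariates of five data types by a Poisson Dirichlet Process with discount $d$. Inside each covariate cluster, it groups the $n$ subjects by a Dirichlet Process. Its consistency theorem concerns the covariates only. We ask how far consistency extends to the subjects.

**Results**: Suppose that the data are drawn from the model, the hyperparameters are known, and $\log p=o(n)$. For every mix of data types, we give a necessary and sufficient condition for the posterior to recover the biclustering of $L$ covariates. When it fails, no method is consistent. For a fixed mix that includes count, proportion or continuous data, the condition is $L=o\{(p/\log^5n)^{1-d}\}$. At this boundary, the posterior probability of the truth is asymptotically either zero or an explicit value determined by the Ingster–Donoho–Jin detection boundary. When the variance of the base distribution exceeds 4, binary and continuous covariates can succeed together although each fails alone.

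## 1 Introduction

A group of biomarkers may divide patients in one way while another group divides them differently. Biclustering methods aim to find both the groups of biomarkers and these local divisions. Jha (2018) proposed *Gen-VariScan* for this purpose, allowing binary, ordinal, count, proportion and continuous covariates in one matrix.

Theorem 5.1 of that paper states that the allocation of a fixed set of covariates is recovered once $p$ exceeds an unspecified sequence $p_n$. The paper suggests finding patient subtypes as a further use. We determine when the subject clusters can be recovered exactly.

### 1.1 Challenges in clustering the subjects

Two different covariate clusters differ in order $n$ coordinates, so additional subjects separate them. Two subject clusters differ in a single real parameter, and additional subjects create more clusters.

A Dirichlet Process sample has order $\log n$ distinct values, and the closest two are about $(\log n)^{-2}$ apart. With $m$ continuous covariates, the largest of the $n$ estimation errors is about $\sqrt{\log n/m}$. This suggests that $m\gg\log^5n$ is needed. A full answer must also account for three features of the model. Subject clusters range in size from $1$ to order $n$. Many covariate clusters are small. Probit data carry little information about extreme values.

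### 1.2 Current approaches and their limitations

*Finite mixtures*: Ndaoud (2022) and Chen and Yang (2021) found sharp separation thresholds for exact recovery in Gaussian mixtures with two symmetric components and with equal cluster sizes, respectively. The extension in arXiv:2612.33677 requires every cluster to hold a fraction at least of order $1/\log n$ of the sample. Dreveton et al. (2024) express optimal error rates for non-Gaussian mixtures through Chernoff information. Mariadassou and Matias (2015) prove posterior recovery of rows and columns in latent block models. These results take the separation of finitely many components as given.

*Dirichlet Process mixtures*: Miller and Harrison (2014) and Ascolani (2026) study the posterior partition with a fixed kernel and a finite true mixture. The information about each object stays bounded there, so the questions concern the number and sizes of clusters.

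### 1.3 Nested partition models

Lee et al. (2013) introduced local clustering of samples within clusters of proteins. Guha and Baladandayuthapani (2016) proposed the nested model that Jha (2018) extends, and their consistency theorem is also about covariates. Bouchareb et al. (2022) observed in experiments with a block model that combining binary and continuous columns improves the row partition. We know of no earlier recovery threshold for the subject clusters of these nested models.

This paper contributes: 1) a necessary and sufficient condition for biclustering consistency, 2) the exponent of the gain from integrating data types, and 3) the limit of the posterior probability of the truth at the threshold, for fixed mixes satisfying an integrability condition. All three concern data drawn from the model, and the recovery statements assume $\log p=o(n)$.

We borrow the Poisson approximation for close pairs from Silverman and Brown (1978). The detection boundary is due to Ingster (1997) and Donoho and Jin (2004). Our test is a variant of the latter's higher criticism, and our Hellinger calculation follows the approach of Cai and Wu (2014).

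Section 2 describes the information in each data type. Section 3 gives the model and Section 4 the posterior quantities. Section 5 states the results, and Section 6 discusses them. Proofs are in the Appendix.

## 2 Fisher Information of Mixed Data

**Definition 2.1.** The kernel $K_t(\cdot\mid\theta)$, $\theta\in\mathbb R$, of data type $t$ is as follows.

- *Binary*: Bernoulli$(\Phi(\theta))$.
- *Ordinal*: category $l$ has probability $\Phi(\gamma_l-\theta)-\Phi(\gamma_{l-1}-\theta)$, for a fixed finite number (at least two) of categories.
- *Count*: Poisson$(e^\theta)$.
- *Proportion*: Beta$(\mu\varphi,(1-\mu)\varphi)$, where $\mu=e^\theta/(1+e^\theta)$.
- *Continuous*: $N(\theta,\tau^2)$.

We call the first two types *categorical*. Let $I_t$ be the Fisher information of $K_t$. For a probability vector $\pi=(\pi_t)$, called the *mix*, put
$$I=\sum_t\pi_tI_t,\qquad F(\theta)=\int_0^\theta\sqrt I,\qquad \rho(\theta,\theta')=|F(\theta)-F(\theta')|.$$
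Define $\rho_t$ in the same way from $I_t$. Then
$$\max_t\sqrt{\pi_t}\,\rho_t\le\rho\le\sum_t\sqrt{\pi_t}\,\rho_t.\tag{1}$$
Let $\tilde\rho_t=\min(1,\rho_t)$ for proportion data and $\tilde\rho_t=\rho_t$ otherwise. The letters $c,C$ denote positive constants that may change from line to line.

**Fact 2.1.**

1. We have $I_{\rm cnt}=e^\theta$, $I_{\rm cont}=\tau^{-2}$ and $\frac12\le I_{\rm prop}\le1+\varphi/4$. For categorical types, $\log I_t=-\theta^2/2+O(1+|\theta|)$. Also $I_{\rm ord}(\theta)\le C\sum_\gamma I_{\rm bin}(\theta-\gamma)$, the sum being over the finite cutoffs.
2. There is $\delta>0$ such that $\int\sqrt{K_t(\cdot\mid\theta)K_t(\cdot\mid\theta')}\ge e^{-\rho_t^2/4}$ whenever $|\theta-\theta'|\le\delta$.
3. There is $c_0>0$ such that ${\rm KL}_t(\theta,\theta')\ge c_0\tilde\rho_t(\theta,\theta')^2$ for the four non-ordinal types.

**Proof.** See Appendix A.1.

## 3 Model

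### 3.1 Allocation variable

The allocation $\mathbf c=(c_1,\dots,c_p)$, regarded as a partition, follows ${\rm PDP}(M_1,d)$ with $M_1>0$ and $0\le d<1$. Independently, each covariate receives an observed data type drawn from $\pi$. Cluster $k$ has $m_k$ covariates, of which $m_{kt}$ have type $t$. We call $\mathbf c$ together with the types the *design*.

### 3.2 Latent vectors

Independently of the design, $G\sim{\rm DP}(M_2G_0)$, where $G_0=N(\mu_2,\tau_2^2)$ has density $g_0$. Given $G$, the elements $\theta_{ik}$ are i.i.d. from $G$. Subjects $i$ and $i'$ belong to the same *block* of cluster $k$ if $\theta_{ik}=\theta_{i'k}$.

### 3.3 Data

Given the above, the entries of $\mathbf X$ are independent, with $x_{ij}\sim K_t(\cdot\mid\theta_{ic_j})$ when covariate $j$ has type $t$. This is the generating scheme in Section 6.1 of Jha (2018), with column intercepts set to zero.

## 4 Posterior Inference

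For $1\le L\le p$, the *biclustering* $\mathcal P_L$ consists of the partition of covariates $1,\dots,L$ and, for each of their clusters, the partition of the subjects into blocks. All $p$ covariates may be used to infer it.

Let $\Pi_n$ be the exact posterior probability of the true $\mathcal P_L$. Let $S_n$ be the largest probability with which any estimator equals $\mathcal P_L$. Since $S_n=E\max_{\mathcal P}\Pi(\mathcal P\mid\mathbf X)$ and $E\Pi_n=E\sum_{\mathcal P}\Pi(\mathcal P\mid\mathbf X)^2$,
$$S_n^2\le E\Pi_n\le S_n.\tag{2}$$
We call the posterior *consistent* if $\Pi_n\to1$ in probability. By (2), this is equivalent to $S_n\to1$. Likewise, $\Pi_n\to0$ in probability if and only if $S_n\to0$.

## 5 Biclustering Consistency

**True model.** The data are generated as in Section 3, and probabilities include the draws of $\mathbf c$ and $G$. The constants $d,M_1,M_2,\mu_2,\tau_2,\tau,\varphi,\gamma_l$ are fixed and known. We let $n\to\infty$, and $p,L,\pi$ may depend on $n$.

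**Definition 5.1.** With $\xi,\xi'$ independent draws from $G_0$, put
$$\ell=\log n,\qquad \bar m=\max\{1,\ pL^{-1/(1-d)}\},\qquad \Lambda_n=\ell^2\,P\{\rho(\xi,\xi')^2\le\ell/\bar m\}.$$

Here $\bar m$ is the order of the smallest cluster containing one of the first $L$ covariates.

**Theorem 5.1.**

(a) If $\liminf\Lambda_n>0$, then $\limsup S_n<1$. If $\Lambda_n\to\infty$, then $S_n\to0$. Both statements hold even for estimators that are given $G$ and $\mathbf c$.

(b) If $\Lambda_n\to0$ and $\log p=o(n)$, then $S_n\to1$.

Thus, when $\log p=o(n)$, the posterior is consistent if and only if $\Lambda_n\to0$.

**Proof.** See Appendices A.3 and A.4.

Taking $L=p$ gives $\bar m=1$ and $\Lambda_n\to\infty$. The biclustering of the whole matrix therefore cannot be recovered, however fast $p$ grows. The next result evaluates $\Lambda_n$ for mixes that may be very unbalanced.

**Corollary 5.2.** Suppose that, for some $\alpha,\beta\in[1,\infty)$,
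$$\max\{\ell,\bar m(\pi_{\rm bin}+\pi_{\rm ord})\}=\ell^{\alpha+o(1)},\qquad \max\{\ell,\bar m(\pi_{\rm cnt}+\pi_{\rm prop}+\pi_{\rm cont})\}=\ell^{\beta+o(1)}.$$
Put
$$\kappa=\beta+\min(1,4/\tau_2^2)\,(\alpha-\beta)^+.$$
Then $\Lambda_n=\ell^{(5-\kappa)/2+o(1)}$. Hence $S_n\to0$ if $\kappa<5$, and $S_n\to1$ if $\kappa>5$ and $\log p=o(n)$.

**Proof.** See Appendix A.5.

For categorical data alone, the critical value of $\alpha$ is $\max(5,1+\tau_2^2)$. For an example of the gain from integration, take $\tau_2^2=8$ and $L=1$. A dataset of $\ell^8$ binary covariates has $\kappa=4.5$, and one of $\ell^3$ continuous covariates has $\kappa=3$. Every method fails on each. Their combination has $\kappa=5.5$, and the posterior is consistent.

Now fix $\pi$ and put
$$J=\int\frac{g_0(\theta)^2}{\sqrt{I(\theta)}}\,d\theta,\qquad \lambda(m)=\frac{4\sqrt2}{3}\,M_2^2\,J\,\sqrt{\frac{\ell^5}{m}}.$$
By Fact 2.1, $J<\infty$ if some non-categorical type has positive share, or if $\tau_2^2<4$. Let $m_{\min}$ be the size of the smallest cluster containing one of the first $L$ covariates. Let $m_{\max}$ be the size of the largest cluster in the entire matrix.

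**Theorem 5.3.** Let $\pi$ be fixed, $J<\infty$ and $\log p=o(n)$. The posterior is consistent if and only if $L=o\{(p/\ell^5)^{1-d}\}$.

If $\bar m/\ell^5$ stays bounded away from $0$ and $\infty$, then
$$S_n=E\,e^{-\lambda(m_{\min})}+o(1).$$
Moreover, there are then events $E_n$ with $P(E_n\mid\mathbf c)=e^{-\lambda(m_{\min})}+o_P(1)$ such that
$$\Pi_n=\mathbf 1_{E_n}\exp\Big\{-\frac3{20}\lambda(m_{\max})\Big\}+o_P(1).$$

**Proof.** See Appendix A.6.

The smallest relevant cluster decides whether recovery is possible. The largest cluster decides how confident the posterior is when recovery succeeds. The remaining doubt comes from small blocks that could be hidden inside large ones without being detectable in any cluster. The constant $3/20$ is the same for all data types and hyperparameters covered by the theorem.

## 6 Conclusion/Discussion

We have determined how far the consistency of *Gen-VariScan* extends to its subject clusters when $\log p=o(n)$. The obstruction is close pairs of atoms of $G$. It applies to every estimator, and so also to the harder task of matching blocks across covariate clusters.

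The results concern the exact posterior under data drawn from the model. They do not cover an arbitrary fixed $G$, unknown intercepts or dispersions, or approximate samplers. When $J=\infty$, Theorem 5.1 still gives the threshold, but we have not derived the limit at the threshold.

## Appendix

### A.1 Proof of Fact 2.1

*Part 1.* The count and continuous cases are immediate. For proportion data,
$$I_{\rm prop}=\varphi^2\mu^2(1-\mu)^2\{\psi'(\mu\varphi)+\psi'((1-\mu)\varphi)\},$$
which is the working weight of Jha (2018). Its bounds follow from $x^{-2}\le\psi'(x)\le x^{-2}+x^{-1}$.

For binary data, apply Mills' ratio to $I_{\rm bin}=\Phi'(\theta)^2/\{\Phi(\theta)\Phi(-\theta)\}$. Dichotomizing an ordinal variable gives $I_{\rm ord}(\theta)\ge I_{\rm bin}(\theta-\gamma)$. Conversely,
$$I_{\rm ord}=\sum_l\{\Phi'(\gamma_l-\theta)-\Phi'(\gamma_{l-1}-\theta)\}^2/P_l,$$
where $P_l$ is the probability of category $l$. For each finite endpoint $\gamma$ of that category, the ratio $P_l/\{\Phi(\gamma-\theta)\Phi(\theta-\gamma)\}$ is continuous and positive, with lower limit at least 1 at $\pm\infty$. It is therefore bounded below, which gives the upper bound.

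*Part 2.* The curve $\theta\mapsto\sqrt{K_t(\cdot\mid\theta)}$ has speed $\sqrt{I_t}/2$ in $L^2$. The affinity is thus at least $1-\rho_t^2/8$, and this is at least $e^{-\rho_t^2/4}$ when $\rho_t\le1$. This settles the four types with bounded $I_t$. For counts, the affinity equals $e^{-\rho_t^2/8}$.

*Part 3.* For continuous data, ${\rm KL}=\rho_t^2/2$. For counts, ${\rm KL}\ge(e^{\theta/2}-e^{\theta'/2})^2=\rho_t^2/4$. For binary data, KL is at least the squared Hellinger distance $4\sin^2(\rho_t/4)$, and $\rho_t<4$.

For proportion data, let $A$ be the log-partition function in the natural parameter $\zeta=\mu\varphi$. Then ${\rm KL}=\int_\zeta^{\zeta'}(\zeta'-x)A''(x)\,dx$, which increases as $\theta'$ moves away from $\theta$. On a unit interval, $d\zeta/d\theta$ varies by a factor of at most $e$, and $A''(d\zeta/d\theta)^2\ge\frac12$. Hence ${\rm KL}\ge\min\{1,(\theta-\theta')^2\}/(4e^2)$. Finally, $\rho_{\rm prop}\le C|\theta-\theta'|$. ∎

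### A.2 Auxiliary lemmas

We use the gamma representation of Ferguson (1973). Namely, $G=T^{-1}\sum u\,\delta_\theta$ with $T=\sum u$, where the *atoms* $(u,\theta)$ form a Poisson process $\eta$ with intensity
$$\nu(du,d\theta)=M_2u^{-1}e^{-u}\,du\,G_0(d\theta).$$
The expected number of atoms with $u\ge e^{-s}$ is at most $M_2(s+1)$. The expected total mass of the others is at most $M_2e^{-s}$.

A cluster is *relevant* if it contains one of the first $L$ covariates. Within a given cluster, $f_\theta$ denotes the density of the row of a subject with value $\theta$.

**Lemma A.1.** Let $m(j)$ be the size of the cluster of covariate $j$.

(i) We have $p/m(1)=O_P(1)$. If $\bar m\to\infty$, then $U=\sum_{j\le L}\{\bar m/m(j)\}^2=O_P(1)$.

(ii) For every $\varepsilon>0$ there is $A\ge1$, independent of $n$, such that with probability at least $1-\varepsilon$ some relevant cluster has $m_{kt}\le A\bar m\pi_t$ for all $t$.

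**Proof.** We use three facts from Pitman (2006, Chapter 3). The allocations are i.i.d. given the PDP weights. The weight $W$ of the cluster of covariate 1 is Beta$(1-d,M_1+d)$. For $d>0$, the $h$th largest weight times $h^{1/d}$ converges almost surely to a finite positive limit.

(i) Given $W$, $m(1)-1$ is Binomial$(p-1,W)$. So for $x\ge1$,
$$P\{m(1)\le x\}\le e\,Ee^{-(p-1)W/(2x)}\le C(x/p)^{1-d}.$$
For $x<1$ the probability is zero. If $\bar m>1$, the expected number of $j\le L$ with $m(j)\le y\bar m$ is therefore at most $Cy^{1-d}$ for all $y>0$. Terms of $U$ with $m(j)\le\varepsilon\bar m$ occur with probability at most $C\varepsilon^{1-d}$. The others have expected sum at most $C\sum_{i\ge0}(2^i\varepsilon)^{-1-d}<\infty$.

(ii) Let $w(x)$ be the sum of the weights not exceeding $x$. Then $w(x)/x^{1-d}$ is bounded away from zero in probability, uniformly in $0<x\le1$. For $d>0$ this follows from the limit above. For $d=0$ the weights are normalized gamma jumps. With probability tending to 1 as $y\downarrow0$, uniformly in $x$, their total lies in $[y,1/y]$ and some jump lies in $[y^2x,yx]$. In that case $w(x)\ge y^3x$.

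Take $x=\min(1,A'L^{-1/(1-d)})$ with $A'$ large. With probability $1-E\{1-w(x)\}^L\ge1-\varepsilon/2$, some $j\le L$ is in a cluster of weight at most $x$. The cluster of the first such $j$ has expected size at most $1+px\le(1+A')\bar m$. Apply Markov's inequality to its five type counts. ∎

**Lemma A.2.** If $\log p=o(n)$, some estimator equals $\mathbf c$ with probability tending to 1.

**Proof.** For each type, choose an upper half-line whose probability $q_t(\theta)$ has positive derivative, and replace each entry by its indicator. Given $G$ and the design, the rows are i.i.d. Columns in different clusters have covariance zero. Columns in the same cluster have covariance at least $\min_{t,t'}{\rm Cov}_G(q_t,q_{t'})$, which is almost surely positive and does not depend on $n$.

By Hoeffding's inequality, all sample covariances are within $O_P(\sqrt{\log(2p)/n})$ of their population values. Threshold them at $\{\log(2p)/n\}^{1/4}$. ∎

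For a continuous strictly increasing function $H$, write $Q_H(x)=P\{|H(\xi)-H(\xi')|\le x\}$. The first step of the next proof is a standard binning argument; compare Alon and Yuster (1995).

**Lemma A.3.** For $A\ge1$ and $x,\delta>0$, there are disjoint intervals $B_i$ of length at most $\delta$, on each of which $H$ varies by at most $x$, such that
$$\sum_iG_0(B_i)^2\ge c_\delta Q_H(Ax)/A.$$
The constant $c_\delta$ does not depend on $H$, $x$ or $A$. In particular,
$$Q_H(Ax)\le CA\,P\{|\xi-\xi'|\le1,\ |H(\xi)-H(\xi')|\le x\}\le CA\,Q_H(x).\tag{3}$$

**Proof.** Let $C_i=\{\theta:ix\le H(\theta)-H(\mu_2)<(i+1)x\}$. Then
$$Q_H(Ax)\le\sum_{|i-i'|\le A+1}G_0(C_i)G_0(C_{i'})\le(2A+3)\sum_iG_0(C_i)^2.$$
Each $C_i$ lies on one side of $\mu_2$. Let $B_i$ be its part within $\delta$ of the endpoint nearer to $\mu_2$. Translating $B_i$ away from $\mu_2$ by $j\delta$ multiplies its mass by at most $e^{-j^2\delta^2/(2\tau_2^2)}$. These translates cover $C_i$, so $G_0(C_i)\le C_\delta G_0(B_i)$. ∎

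**Lemma A.4.** Condition on $G$ and the design, and fix a cluster. For two atoms $(u,\theta)$ and $(u',\theta')$, put $v=T^{-1}\int\min(uf_\theta,u'f_{\theta'})$. Any estimator, possibly randomized, finds the blocks of this cluster with probability at most $3e^{-\lfloor n/2\rfloor v}$.

**Proof.** Reveal the values of the first $\lfloor n/2\rfloor$ subjects. Both atoms have weight at least $v$, so both occur among these subjects except with probability at most $2(1-v)^{\lfloor n/2\rfloor}$. When they do, a correct partition identifies the atom of every remaining subject that has one of the two.

Reveal also which remaining subjects have one of the two. The remaining subjects are independent of each other and of all other data, and each contributes a Bayes error probability of $v$. All decisions are therefore correct with probability at most $(1-v)^{\lceil n/2\rceil}$. ∎

### A.3 Proof of Theorem 5.1(a)

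Fix $\varepsilon>0$, and take $A$ and a cluster as in Lemma A.1(ii). Apply Lemma A.3 to $F$, with $x^2=\ell/(10A\bar m)$ and with $\delta$ from Fact 2.1.

The numbers of atoms with $n^{-1/4}\le u\le1$ in the intervals $B_i$ are independent Poisson variables. Their means $y_i\ge c\ell G_0(B_i)$ satisfy $\sum y_i^2\ge c_A\Lambda_n$. The probability that no interval contains two such atoms is
$$\prod_ie^{-y_i}(1+y_i)\le\exp\Big\{-c\sum_i\min(y_i,y_i^2)\Big\}\le\exp\{-c_A\min(\Lambda_n,\sqrt{\Lambda_n})\}.$$

For two atoms in one interval, (1) gives $\sum_tm_{kt}\rho_t^2\le5A\bar mx^2=\ell/2$. By Fact 2.1,
$$\int\min(f_\theta,f_{\theta'})\ge\frac12\Big(\int\sqrt{f_\theta f_{\theta'}}\Big)^2\ge\frac12n^{-1/4}.$$
Thus $nv\ge\sqrt n/(2T)$ in Lemma A.4. As the design is independent of $G$,
$$S_n\le1-(1-\varepsilon)\big[1-\exp\{-c_A\min(\Lambda_n,\sqrt{\Lambda_n})\}\big]+o(1).$$
Both assertions follow. ∎

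### A.4 Proof of Theorem 5.1(b)

**The coarse graph.** Consider $m$ columns of one cluster, of which $m_t$ have type $t$. Each non-ordinal type present forms a *channel*. Ordinal columns give one binary channel for each finite cutoff.

Each channel is a one-parameter exponential family. If it has $m'$ columns, a subject's maximum likelihood estimate $\hat\theta\in[-\infty,\infty]$ satisfies Chernoff's bound $P\{m'{\rm KL}(\hat\theta,\theta)>s\}\le2e^{-s}$. By Fact 2.1, with $\tilde\rho$ the metric of the channel,
$$P\{m'\tilde\rho(\hat\theta,\theta)^2>s/c_0\}\le2e^{-s}.\tag{4}$$

Set $s=3\log(nm)$. Join subjects $i,i'$ if $m'\tilde\rho(\hat\theta_i,\hat\theta_{i'})^2\le4s/c_0$ in every channel. Except with probability $Cn^{-2}m^{-3}$, all subjects in the same block are joined, and the values of any two joined subjects satisfy
$$m_t\,\tilde\rho_t(\theta,\theta')^2\le Cs\quad\text{for all }t.\tag{5}$$
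For ordinal data, (5) uses the last bound in Fact 2.1(1).

**Lemma A.5.** Fix the design and a family of clusters with $m_k\ge m_0$ and $\sum m_k^{-2}\le1$. Let $\mathcal T$ be a set of types containing one with largest $\pi_t$. Suppose $m_{kt}\ge\pi_tm_k/2$ for these clusters and all $t\in\mathcal T$. If $\mathcal T$ contains the proportion type, suppose also that $m_0\pi_{\rm prop}/\ell\to\infty$.

Define $F_{\mathcal T}$ from $\sum_{t\in\mathcal T}\pi_tI_t$. Then the components of the coarse graphs are the blocks in all these clusters, except with probability at most
$$C\ell^2Q_{F_{\mathcal T}}\big(C\sqrt{\ell/m_0}\big)+o(1).$$

**Proof.** The probability that $T\ge1/n$ and cluster $k$ uses an atom with $u<(nm_k)^{-3}$ is at most $M_2n^{-1}m_k^{-3}$. By a union bound, we may assume that no cluster uses such an atom, that every block is joined, and that (5) always holds.

If $m_k\le n$, a wrong edge requires two atoms with $u\ge n^{-6}$ at $F_{\mathcal T}$-distance at most $C\sqrt{\ell/m_0}$. The expected number of such pairs gives the main term.

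If $e^i\le m_k<e^{i+1}$ with $i\ge\ell-1$, a wrong edge requires two atoms with $u\ge e^{-Ci}$ and $\rho_t\le e^{-i/3}$, where $t$ is the most frequent type. Fact 2.1 gives $I_t\ge ce^{-\theta^2}$. Hence one of the two locations exceeds $\sqrt{i/3}$ in absolute value, or they are within $Ce^{-i/6}$ of each other. The expected number of such pairs is at most $Ci^2e^{-ci}$, and the sum over $i\ge\ell-1$ tends to zero. ∎

Now suppose $\Lambda_n\to0$, and put $x=\sqrt{\ell/\bar m}$. Since $I$ is bounded on $[0,1]$ uniformly in $\pi$, we have $x\to0$. Passing to subsequences, assume that each of $\bar m\pi_{\rm cnt}$ and $\bar m\pi_t/\ell$ ($t\ne{\rm cnt}$) is bounded or tends to infinity. Let $\mathcal T$ contain the types for which it tends to infinity.

For $t\in\mathcal T$, the probability given $\mathbf c$ that some relevant cluster has $m_{kt}<\pi_tm_k/2$ is at most
$$\sum_ke^{-\pi_tm_k/8}\le CU(\bar m\pi_t)^{-2}=o_P(1).$$
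Relevant clusters also have $m_k\ge\bar m/\sqrt U$ and $\sum m_k^{-2}\le U/\bar m^2$. By Lemmas A.1, A.2 and A.5, it remains to show that $\ell^2Q_{F_{\mathcal T}}(Ax)\to0$ for each fixed $A$.

On $\theta\le\log\ell$, the omitted types contribute at most $Cx^2$ to $I(\theta)$. Applying (3) first to $F_{\mathcal T}$ and then to $F$ gives
$$Q_{F_{\mathcal T}}(Ax)\le C_A\{Q_F(Cx)+2P(\xi>\log\ell)\}\le C_A'Q_F(x)+o(\ell^{-2})=o(\ell^{-2}).\qquad∎$$

### A.5 Proof of Corollary 5.2

Put $x=\sqrt{\ell/\bar m}$ and $y=\theta^2/(2\log\ell)$. Uniformly for bounded $y$ and $|\theta'-\theta|\le1$, Fact 2.1 gives
$$g_0(\theta')=\ell^{-y/\tau_2^2+o(1)},\qquad 1+I(\theta')/x^2=\ell^{\max(\alpha-y,\beta)-1+o(1)}.$$
The set $\{\theta':|\theta'-\theta|\le1,\ \rho(\theta,\theta')\le x\}$ therefore has length $\ell^{-\{\max(\alpha-y,\beta)-1\}/2+o(1)}$.

The region $y>y_0$ has $G_0$-mass $\ell^{-y_0/\tau_2^2+o(1)}$, which is negligible for large $y_0$. Integrating over $\theta$ and using (3), we get $Q_F(x)=\ell^{-(\kappa'-1)/2+o(1)}$, where
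$$\kappa'=\min_{y\ge0}\{4y/\tau_2^2+\max(\alpha-y,\beta)\}.$$
The minimum is attained at $y=0$ or $y=(\alpha-\beta)^+$, and equals $\kappa$. ∎

### A.6 Proof of Theorem 5.3

The variable $F(\xi)$ has a density whose square has integral $J$. Hence $F(\xi)-F(\xi')$ has a continuous density, bounded by $J$ and equal to $J$ at zero. So $Q_F(x)\sim2Jx$ as $x\downarrow0$, and the first assertion follows from Theorem 5.1. The Cauchy–Schwarz inequality also gives
$$\sup_yP\{|F(\xi)-y|\le x\}=o(\sqrt x),\qquad P\{\rho(\xi,\xi')\le x,\ |\xi|>R\}\le2x\sqrt{JJ_R},\tag{6}$$
where $J_R=\int_{|\theta|>R}g_0^2/\sqrt I\to0$ as $R\to\infty$.

#### Step 0. Reduction to fixed designs

Let $\bar m\asymp\ell^5$. Lemma A.2 and the argument for (2) show that the posterior probability of the true $\mathbf c$ tends to 1. Revealing $\mathbf c$ therefore changes $S_n$ by $o(1)$ and $\Pi_n$ by $o_P(1)$.

By Lemma A.1, $U$ and $p/m_{\max}$ are tight, and $m_{\min}/\ell^5$ is tight in $(0,\infty)$. By Hoeffding's inequality and union bounds, the following hold with probability tending to 1.

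- We have $|m_{kt}-\pi_tm_k|\le m_k^{2/3}$ in every relevant cluster and in a largest cluster.
- We have $m_{kt}\le\pi_tm_{\max}+m_{\max}^{2/3}$ in every cluster.

By a subsequence argument, it suffices to treat known deterministic designs with these properties, with $U$ and $p/m_{\max}$ bounded, and with
$$\lambda(m_{\min})\to\lambda\in(0,\infty),\qquad \tfrac3{20}\lambda(m_{\max})\to\lambda_0\in[0,\lambda).$$
If $\lambda_0>0$, then $p=O(\ell^5)$.

Write $\Delta_m=\sqrt{m/\ell}\,\rho(\theta,\theta')$. Each kernel is a smooth curve in a regular exponential family. For $m\asymp\ell^5$ columns with type proportions $\pi+o(1)$, Taylor expansion thus gives
$$E_\theta\log\frac{f_\theta}{f_{\theta'}}=\frac{\ell\Delta_m^2}2+o(\ell),\qquad{\rm Var}_\theta\log\frac{f_\theta}{f_{\theta'}}=O(\ell),\tag{7}$$
$$\int f_{\theta'}^{1+s}f_\theta^{-s}=n^{s(1+s)\Delta_m^2/2+o(1)}.\tag{8}$$
These hold uniformly for bounded $\theta$, bounded $\Delta_m$ and $s\in[0,1]$. Each column contributes a factor of at least 1 to (8). So if $\lambda_0>0$, the right side of (8) with $m=m_{\max}$ is an upper bound in every cluster.

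#### Step 1. Close pairs

Define the *level* $a$ of an atom by $u=n^{a-1}$, and put $r_a=\sqrt{2a^+}$. In these coordinates, $\nu=M_2\ell\exp(-n^{a-1})\,da\,G_0(d\theta)$. For $0<b<a$, let
$$\sigma(a,b)=\begin{cases}r_a-r_b,&b\le a/4,\\ \sqrt{a-2b},&a/4<b<a/2,\\0,&b\ge a/2.\end{cases}$$
This is the Ingster–Donoho–Jin boundary for $n^b$ shifted observations among $n^a$.

A pair with levels $a>b>0$ is *overlapping* if $\Delta_{m_{\min}}<r_a+r_b$, and *hidden* if $\Delta_{m_{\max}}<\sigma(a,b)$. Hidden pairs are overlapping. Let $E_n$ be the event that no pair overlaps, and $V_n$ the event that every overlapping pair is hidden.

Call a pair *near* if both levels exceed $-1$ and $\Delta_{m_{\min}}\le D$. Here $D\ge10$ is a constant so large that (5) implies $\Delta_m\le D$ whenever $m_{\min}\le m\le\ell^6$ and the type proportions are $\pi+o(1)$.

Near pairs have $\rho=O(\ell^{-2})$, so their expected number is $O(1)$. By (6), the expected number of triples of atoms forming two near pairs is $O(\ell^3)\,O(\ell^{-2})\,o(\ell^{-1})=o(1)$. There are $O_P(1)$ atoms of level at least 1. Their levels are $1+o_P(1)$, and with probability tending to 1 none is in a near pair.

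Direct integration gives
$$\iint_{0<b<a<1}(r_a+r_b)=\frac{2\sqrt2}3,\qquad\iint_{0<b<a<1}\sigma(a,b)=\frac{2\sqrt2}5\Big(\frac16+\frac1{12}\Big)=\frac{\sqrt2}{10}.$$
Multiply these by $(M_2\ell)^2\,2J\sqrt{\ell/m}$, with $m=m_{\min}$ and $m=m_{\max}$ respectively. This shows that the expected numbers of overlapping and hidden pairs with levels in $(0,1)$ tend to $\lambda$ and $\lambda_0$.

The number of atoms with levels in $(0,1)$ is $(1+o_P(1))M_2\ell$. Given this number they are i.i.d., so disjoint pairs are independent. The Chen–Stein bound (Arratia et al., 1989, Theorem 1) bounds the error of Poisson approximation by a constant times $\sum\{P(A)P(A')+P(A\cap A')\mathbf 1_{A\ne A'}\}$, summed over events $A,A'$ attached to intersecting pairs. This is $o(1)$ by the preceding estimates. Hence
$$P(E_n)\to e^{-\lambda},\qquad P(V_n)\to e^{-(\lambda-\lambda_0)}.\tag{9}$$

Fix $0<\varepsilon<1/100$ and put $R=1/\varepsilon$. Let $\Omega_\varepsilon$ be the event that all of the following hold.

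- We have $1/\ell\le T\le\ell$. At most $\ell^2$ atoms have level above $-\varepsilon$, and the other atoms have total mass at most $\ell n^{-1-\varepsilon}$.
- No atom is in two near pairs.
- Every near pair has locations in $[-R,R]$ and levels $b<a<1$ with $|a|,|b|,a-b\ge\varepsilon$.
- For every near pair, $\Delta_{m_{\min}}$ is at least $7\varepsilon$ away from $0$ and from $r_a+r_b$. If $b>0$, then $|\Delta_{m_{\max}}-\sigma(a,b)|\ge\varepsilon$.

First moment bounds, using (6) and the density bound $J$, give $\lim_{\varepsilon\downarrow0}\liminf_nP(\Omega_\varepsilon)=1$. The estimates in Steps 2–4 are uniform over $\eta\in\Omega_\varepsilon$. Their constants may depend on $\varepsilon$.

#### Step 2. Every estimator fails outside $E_n$

On $\Omega_\varepsilon\setminus E_n$, take an overlapping pair and work in the smallest relevant cluster. Choose $\theta_*$ between the two locations, dividing their $\rho$-distance in the ratio $r_a:r_b$. Its $\Delta_{m_{\min}}$-distances to them are at most $(1-\varepsilon)r_a$ and $(1-\varepsilon)r_b$.

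By (7) and Chebyshev's inequality, on a set of $f_{\theta_*}$-probability tending to 1,
$$\min(n^af_\theta,\,n^bf_{\theta'})\ge n^{\varepsilon^2-o(1)}f_{\theta_*}.$$
Thus $nv\to\infty$ in Lemma A.4. Letting $\varepsilon\downarrow0$, we find that every estimator $\hat{\mathcal P}$, including a draw from the posterior, satisfies
$$P(\hat{\mathcal P}=\mathcal P_L,\ E_n^c)\to0.\tag{10}$$

#### Step 3. Recovery on $E_n$

By Lemma A.5, the coarse graphs recover all relevant clusters with $m_k>\ell^6$, with probability tending to 1. Since $U$ is bounded, only $O(\ell^2)$ relevant clusters remain.

Consider $m$ columns of one cluster, with $m_{\min}\le m\le\ell^6$ and type proportions $\pi+o(1)$. For each subject, compute a pilot maximum likelihood estimate $\tilde\theta$ from $\lceil m^{3/4}\rceil$ columns of one channel, and clip it to $[-R-3,R+3]$. By (4), except with probability $2n^{-20}$,
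$$|\tilde\theta-\theta|\le C\sqrt\ell\,m^{-3/8}\ \text{ if }|\theta|\le R+2,\qquad|\tilde\theta|>R+1\ \text{ otherwise}.$$

Let $\mathcal S$ and $\mathcal I$ be the score and Fisher information of the other columns. Form the one-step estimate and its normalized error,
$$Y=F(\tilde\theta)+F'(\tilde\theta)\,\mathcal S(\tilde\theta)/\mathcal I(\tilde\theta),\qquad Z=\sqrt{m/\ell}\,\{Y-F(\theta)\}.$$
Let $|\theta|\le R+2$ and condition on an accurate pilot. Then $Z$ has mean $O(\sqrt\ell\,m^{-1/4})=o(1)$ and variance $(1+o(1))/\ell$. Up to a shift, $\ell Z$ is a sum of independent scores with coefficients $O(\sqrt{\ell/m})$. These scores have uniformly bounded exponential moments near zero. Therefore $\ell^{-1}\log Ee^{\ell xZ}\to x^2/2$ for each $x$.

The Gärtner–Ellis theorem, applied along arbitrary sequences, now gives
$$P_\theta(Z\in B)=n^{-\inf_{z\in B}z^2/2+o(1)}.\tag{11}$$
This is uniform over $|\theta|\le R+2$ and intervals $B$ of length at least $\varepsilon$ that meet $[-5,5]$. Inaccurate pilots are negligible in (11).

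Define the *fine graph* by keeping a coarse edge $ii'$ if $\sqrt{m/\ell}\,|Y_i-Y_{i'}|\le4\varepsilon$, or if one of the two pilots lies outside $[-R-1,R+1]$. We claim that on $\Omega_\varepsilon$, except with probability $O(n^{-c})$:

- **(F1)** Every block is connected.
- **(F2)** An edge joins two blocks only if their atoms form a near pair with levels at least $\varepsilon$ and $\Delta_m\le r_a+r_b+6\varepsilon$.

Up to that probability, all pilots behave as stated and no atom of level at most $-\varepsilon$ is used. Blocks with $|\theta|>R+2$ then keep all their coarse edges. For any other block, of level $a$, (11) has two consequences.

- The expected number of its subjects with $|Z|>r_a+\varepsilon$ is at most $n^{-\varepsilon^2/2+o(1)}$.
- Each interval $[j\varepsilon,(j+1)\varepsilon]\subset[-r_a,r_a]$, $j\in\mathbb Z$, receives a binomial number of its $Z$ values, with mean at least $n^{\varepsilon^2/2-o(1)}$.

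By a union bound, there are no subjects of the first kind and all these intervals are occupied. Consecutive $Z$ values in a block then differ by at most $4\varepsilon$, which proves (F1).

An edge between two blocks is a coarse edge, so the atoms are near. On $\Omega_\varepsilon$ they have levels at least $\varepsilon$ and locations in $[-R,R]$, so both pilots lie in $[-R-1,R+1]$. Hence $\Delta_m\le(r_a+\varepsilon)+(r_b+\varepsilon)+4\varepsilon$, which proves (F2).

On $E_n\cap\Omega_\varepsilon$, (F2) excludes all edges between blocks, so the components are the blocks. Letting $\varepsilon\downarrow0$ sufficiently slowly and using (10), we obtain an estimator with
$$P\big(\{\hat{\mathcal P}=\mathcal P_L\}\,\triangle\,E_n\big)\to0.\tag{12}$$
By (9), (10) and (12), $S_n\to e^{-\lambda}$.

#### Step 4. Overlapping pairs that are not hidden can be detected

We construct an event $\mathcal A_n$, determined by the data, such that
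$$P(E_n\setminus\mathcal A_n)\to0,\qquad P(\mathcal A_n\setminus V_n)\to0.\tag{13}$$

Build the fine graph from $m$ columns of the largest cluster. If $\lambda_0>0$, use all of them. If $\lambda_0=0$, use $m=\lceil m_{\min}/\varepsilon^2\rceil$ of them, with type proportions $\pi+o(1)$. In both cases $m=O(\ell^5)$.

Fix one of these columns, of type $t$. For a component with $N\ge n^{\varepsilon/2}$ subjects, define $\bar\theta$ by equating $q_t(\bar\theta)$ from Lemma A.2 with the component's observed frequency in that column. Call the component *tested* if there is a solution in $[-R-1,R+1]$. Its estimated level and location are $(\log N/\ell,\bar\theta)$. Accept if both of the following hold.

1. No two estimated atoms of tested components overlap.
2. For each tested component and each half-line $B$ with endpoint in $m^{-1}\mathbb Z\cap[F(-R-3),F(R+3)]$, the number $N(B)$ of its subjects with $Y\in B$ satisfies
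$$\Big|\sqrt{N(B)}-\sqrt{NP_{\bar\theta}(Y\in B)}\Big|\le\ell^4.$$

By (F1) and (F2), every component is a block or the union of the two blocks of a near pair. Given the latent values, these are $O(\ell^2)$ fixed sets. A sum $N'$ of independent indicators satisfies $P(|\sqrt{N'}-\sqrt{EN'}|>\ell)\le2e^{-\ell^2}$, by Chernoff's bound. We may thus assume this accuracy for all block sizes given $\eta$, and for all counts $N(B)$ given the latent values. By Hoeffding's inequality, we may also assume that all observed frequencies are within $\sqrt{\ell/N}$ of their means. Finally, for bounded parameters,
$$\Big|\sqrt{P_{\bar\theta}(Y\in B)}-\sqrt{P_\theta(Y\in B)}\Big|\le\big\|\sqrt{f_{\bar\theta}}-\sqrt{f_\theta}\big\|_2\le C\sqrt m\,|\bar\theta-\theta|.\tag{14}$$

*Acceptance on $E_n\cap\Omega_\varepsilon$.* A tested block has $|\bar\theta-\theta|\le C\sqrt{\ell/N}$ and estimated level $a+o(1)$. The margins in $\Omega_\varepsilon$ give condition 1. The discrepancy in condition 2 is at most $\ell+C\sqrt{\ell m}=O(\ell^3)$.

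*Rejection on $\Omega_\varepsilon\setminus V_n$.* Take an overlapping pair $(a,\theta),(b,\theta')$ that is not hidden. If its blocks are separate components, both are tested and condition 1 fails. This is always the case when $\lambda_0=0$, because then $\Delta_m\ge7$.

Otherwise the two blocks form one tested component, $m=m_{\max}$, and $\Delta=\Delta_m\in[\sigma(a,b)+\varepsilon,\,3]$. Here $N=n^{a+o(1)}$ and $|\bar\theta-\theta|\le C\sqrt{\ell/N}+n^{b-a+o(1)}$. By (14), replacing $\bar\theta$ by $\theta$ changes the discrepancy in condition 2 by at most $n^{(2b-a)^+/2+o(1)}$.

Put
$$e_1(z)=b-(z-\Delta)^2/2,\qquad e_2(z)=2e_1(z)-a+z^2/2.$$
Some $z\in[\Delta,4]$ has $\min(e_1,e_2)>(2b-a)^+$, as the following cases show.

- If $b\ge a/2$, take $z=\Delta$.
- If $b<a/2$ and $\Delta<r_b$, then $\Delta>\sigma$ forces $b>a/4$. Take $z=2\Delta$, for which $e_1=b-\Delta^2/2>0$ and $e_2=\Delta^2-\sigma^2>0$.
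- If $b<a/2$ and $\Delta\ge r_b$, then $\Delta+r_b>r_a$. Take $z$ slightly below $\Delta+r_b$.

By compactness, the margin is uniform in $(a,b,\Delta)$.

Let $B$ be the half-line that starts at distance $z\sqrt{\ell/m}$ from $F(\theta)$, on the side of $F(\theta')$, and points away from both. Round its endpoint to the grid. By (11), the mean of $N(B)$ is $x+y$, where
$$y=NP_\theta(Y\in B)=n^{a-z^2/2+o(1)},\qquad x=n^{e_1+o(1)}.$$
Since
$$\sqrt{x+y}-\sqrt y\ge\tfrac13\min(\sqrt x,\ x/\sqrt y)=n^{\min(e_1,e_2)/2+o(1)},$$
condition 2 fails. Letting $\varepsilon\downarrow0$ sufficiently slowly proves (13).

#### Step 5. Hidden pairs cannot be detected

We show that, uniformly over sets $A$,
$$P(\mathbf X\in A)\ge e^{\lambda_0}P(\mathbf X\in A,\ E_n)-o(1).\tag{15}$$
This is trivial if $\lambda_0=0$, so assume $\lambda_0>0$.

To each atom $(a,\theta)$ with $a<1$ and $|\theta|\le R$, attach the zone
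$$\{(b,\theta'):\ \varepsilon\le b<a,\ \ \Delta_{m_{\max}}(\theta,\theta')<\sigma(a,b)-\varepsilon\}.$$
Let $\mathcal H(\eta)$ be the union of the zones. On $E_n$ they are disjoint, because $\sigma(a,b)\le r_a$. Each zone has $\nu$-measure $O(1/\ell)$. By Campbell's formulas, the sum of their measures has variance $O(1/\ell)$, and its mean tends to a constant $\lambda_{0,\varepsilon}$. By the calculation in Step 1, $\lambda_{0,\varepsilon}\uparrow\lambda_0$ as $\varepsilon\downarrow0$.

*Adding a point of $\mathcal H(\eta)$ hardly changes the law of the data.* Suppose $T\ge1/\ell$. Add a point of mass $u'=n^{b-1}$ in the zone of an atom of mass $u=n^{a-1}$. In any cluster, the row density changes from $g/T$ to $(g+u'f_{\theta'})/(T+u')$, where $g\ge uf_\theta$.

For $0\le s\le1$ we have $(\sqrt{g+w}-\sqrt g)^2\le\min(w,w^2/g)\le w^{1+s}g^{-s}$. By (8), with $\Delta=\Delta_{m_{\max}}$, the squared Hellinger distance between the two row densities is therefore at most
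$$\frac4T\,u'^{\,1+s}u^{-s}\int f_{\theta'}^{1+s}f_\theta^{-s}\le n^{-1+b-s(a-b)+s(1+s)\Delta^2/2+o(1)}.$$

Choose $s=\min\{1,\ r_b/(r_a-r_b)\}\ge\sqrt\varepsilon$. Points of a zone have $b<a/2$, and substitution gives $b-s(a-b)=-s(1+s)\sigma^2/2$. As $\sigma^2-\Delta^2\ge\varepsilon^2$, the bound is at most $n^{-1-\varepsilon^{5/2}/2+o(1)}$.

Given the atoms, the data consist of at most $np=n^{1+o(1)}$ independent rows, one for each subject and cluster. So the conditional law $P_\eta$ of $\mathbf X$ changes by $o(1)$ in total variation, uniformly. Adding points one at a time, the same holds for any fixed number of points of $\mathcal H(\eta)$.

*Counting configurations.* A configuration has at most one decomposition $\eta'\cup\mathbf x$ with $\eta'\in E_n$ and $\mathbf x$ a finite subset of $\mathcal H(\eta')$. Indeed, suppose there are two, and take the heaviest point of $\mathbf x_1\triangle\mathbf x_2$, say a point of $\mathbf x_1$. It lies in the zone of a heavier atom of $\eta_1'$. That atom is not in $\mathbf x_1\triangle\mathbf x_2$, so it belongs to $\eta_2'$. Then $\eta_2'$ contains a hidden pair, a contradiction.

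The multivariate Mecke formula (Last and Penrose, 2017, Chapter 4) states that, for nonnegative $\phi$,
$$E\sum_{\mathbf x\subset\eta,\ |\mathbf x|=j}\phi(\mathbf x,\eta\setminus\mathbf x)=\frac1{j!}\int E\phi(\mathbf x,\eta)\,\nu^j(d\mathbf x).$$
Together with uniqueness, it gives for each fixed $j_0$
$$\begin{aligned}P(\mathbf X\in A)&\ge\sum_{j\le j_0}\frac1{j!}E\Big[\mathbf 1_{E_n}\int_{\mathcal H(\eta)^j}P_{\eta\cup\mathbf x}(A)\,\nu^j(d\mathbf x)\Big]\\&\ge\sum_{j\le j_0}\frac{\lambda_{0,\varepsilon}^j}{j!}\,P(\mathbf X\in A,\ E_n)-o(1).\end{aligned}$$
Letting $j_0\to\infty$ and $\varepsilon\downarrow0$ proves (15).

#### Step 6. The posterior

Put $h_n=P(E_n\mid\mathbf X)$. Applying (15) to $A=\{h_n>e^{-\lambda_0}+\delta\}$, for any $\delta>0$, shows that $(h_n-e^{-\lambda_0})^+\to0$ in probability. On the other hand, (9) and (13) give
$$E\big[(e^{-\lambda_0}-h_n)\mathbf 1_{\mathcal A_n}\big]\le e^{-\lambda_0}P(V_n)-P(E_n)+o(1)\to0.$$
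Hence $h_n=e^{-\lambda_0}+o_P(1)$ on $\mathcal A_n$, and therefore on $E_n$.

By (12), the posterior probability of $\hat{\mathcal P}$ is $h_n+o_P(1)$, and $\hat{\mathcal P}=\mathcal P_L$ on $E_n$ up to an event of vanishing probability. So $\Pi_n=e^{-\lambda_0}+o_P(1)$ on $E_n$. Applying (10) to a posterior draw gives $E[\Pi_n\mathbf 1_{E_n^c}]\to0$. This completes the proof. ∎
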